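# Boosting Regression Trees Without Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the generalization error of least squares boosting when it is run, at any fixed learning rate in $(0,1]$, until it fits the sample exactly. We assume that some feature has a continuous distribution and that the base regressor returns a tree with at most $J$ leaves whose edge is within a constant factor of the best. For fixed $J\ge3$, the mean absolute error of the limit is at most a logarithmic factor times the sum of the noise level and an approximation term. On noise free data this is minimax optimal, up to the logarithm, for targets below an explicit smoothness threshold. For example, boosting best trees with $2k+1$ leaves learns a Lipschitz function of $k\ge7$ unknown coordinates of $[0,1]^d$ from $m$ examples with error $O(m^{-1/k}\ln(dm))$. Boosted stumps are consistent in probability for every noise free additive target with square integrable components. With noise and fixed $d$, their error at a random instance is at most of the order of the noise level. Finite pseudo-dimension does not suffice for such results: we give a base class and an exact base regressor for which boosting overfits noise free data exponentially.

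**Keywords:** boosting, regression trees, interpolation, overfitting, matching pursuit

## 1. Introduction

We study the following regression problem. Instances $x_1,\dots,x_m$ are drawn independently from an unknown distribution $\mathcal P$ on $\mathbb R^d$ and receive real labels $y_1,\dots,y_m$. The learner must approximate an unknown target $g$ on new instances. Our main interest is the noise free case $y_i=g(x_i)$, but we allow arbitrary labels whose root mean square deviation from $g$ is at most $\sigma$.

Least squares boosting repeatedly fits a base function to the current residuals and adds a multiple of it to a master function. Duffy and Helmbold (2002) proved PAC-style bounds for such algorithms. Their bounds assume that the base regressor keeps a fixed edge on the relabeled samples, which they identify as the weak point of their analysis. The bounds also prescribe when to stop, and they deteriorate as the sum of the coefficients grows.

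For trees these two issues pull against each other. A small tree always has some edge on the residuals, so the master function converges to an interpolant of the sample. But the guaranteed edge is only $m^{-1/2}$, or of order $1/m$ for stumps, and with such edges the PAC-style bounds are vacuous. We ask whether the interpolant generalizes nonetheless.

We obtain three answers. The first two assume that one feature is continuously distributed and that the base regressor achieves a constant fraction of the best available edge. They use no penalty, clipping or stopping rule, and they allow any dependence among the features.

1. **Trees with three or more leaves.** Suppose that $g$ is approximable by trees to order $q$ (Definition 3.2), with $q$ below a threshold $\theta$. For an exact base regressor, $\theta$ lies between $1/3$ and $1/2$. Then the interpolant has mean absolute error $O((\sigma+m^{-q/2})\ln(dm))$. The exponent $q/2$ cannot be improved by any learner, even without noise.
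2. **Stumps.** For fixed $d$, the error at a random instance is $O(\sigma+m^{-q})$ in probability, with no logarithm, when $g$ is approximable by stumps to order $q<\theta$. In particular, every noise free additive target with square integrable components is learned. The term $\sigma$ is unavoidable in every fixed dimension.
3. **Other base classes.** There is a class of finite pseudo-dimension, with a target that is the average of two base functions, on which boosting an exact base regressor fails. On noise free data its error exceeds $\exp(m^{1/3}/5)$ on a third of the domain.

We use the following notation. The empirical distribution is $\mathcal P_m$, and $\mathcal P|G|$ and $\mathcal P_m|G|$ are the means of $|G|$ under the two distributions. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are those of $L_2(\mathcal P_m)$, while $\|\cdot\|_{\mathcal P}$ is the norm of $L_2(\mathcal P)$. After $t$ iterations the master function is $F_t$, the residual is $r_t=y-F_t$, and $\rho_t=\|r_t\|$. The *edge* of $f$ on $r$ is $\langle r,f\rangle/(\|r\|\|f\|)$. The expectation $\mathbf E$ is over the sample and any randomness of the learner. The letter $C$ denotes an absolute constant that may change from line to line.

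Section 2 reviews related work and bounds the edges of trees. Section 3 gives the algorithm and the main consequences of our analysis. The formal theorems and their proofs are in Section 4, and Section 5 concludes. Two uniform convergence lemmas are proved in the Appendix.

## 2. Relation to other work

### 2.1. Classification

The margin bounds of Schapire et al. (1998) do not depend on the number of iterations. When the labels are given by a vote of base classifiers with positive margin, they show that AdaBoost can be run forever over any base class of finite VC-dimension. Theorem 4.7 shows that the corresponding statement for least squares boosting is false.

Wyner et al. (2017) argue from experiments that boosted trees generalize while interpolating. Liang and Sur (2022) compute the limiting error of boosting for Gaussian features in high dimension. Mallinar et al. (2022) call overfitting *tempered* when its cost neither vanishes nor diverges. The classical example is the nearest neighbor rule (Cover & Hart, 1967).

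### 2.2. Regression

Our algorithm is the least squares boosting of Friedman (2001). With learning rate one it is, apart from the centering of the residuals, the SquareLev.R algorithm of Duffy and Helmbold (2002). Consistency results for boosting and related greedy methods usually rely on early stopping (Zhang & Yu, 2005; Bühlmann, 2006; Barron et al., 2008). Biau and Cadre (2017) let the iteration run forever, but penalize the loss. Su, Li, and Liu (2026) study interpolation in high-dimensional linear models through an $\ell_1$ implicit bias. In general, however, boosting does not find the interpolant of least $\ell_1$ norm (Vogt, 2018).

The closest earlier work is that of Jiang (2002). He observed that common base classes have a positive edge on every labeling of a sample, deduced that boosting interpolates, and showed in examples that it then overfits noise. We know of no earlier generalization guarantee for the unregularized limit of least squares tree boosting with several features and a random design.

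Two ideas in our proofs come from elsewhere.

- Trading the residual against the sum of the coefficients is the method of DeVore and Temlyakov (1996) for matching pursuit. Livshits (2004) showed that matching pursuit has the optimal approximation rate on sufficiently rough interpolation classes, and Theorem 4.1 is a path length version of that phenomenon. On smoother classes matching pursuit is suboptimal for general dictionaries (Livshitz & Temlyakov, 2003; Klusowski & Siegel, 2023).
- Weighing the cost of fitting an arbitrary vector against a uniform convergence bound is used for minimum norm interpolants by Wojtaszczyk (2010) and by Chinot, Löffler, and van de Geer (2022).

We show that for trees these two quantities match, and that boosting can exploit the match although it minimizes no norm.

### 2.3. Edges on relabeled samples

Fix $J\ge2$, and write $x^j$ for the $j$th feature. A *box* is an intersection of at most $J-1$ sets of the form $\{x^j\le a\}$ or $\{x^j>a\}$. The whole space is a box. A *tree* is a function that is constant on the leaves of a binary tree with such splits, where there are at most $J$ leaves and each contains a sample point. Trees with $J=2$ are *stumps*.

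Every leaf is a box. Conversely, the indicator of a box agrees on the sample with a tree, as one sees by deleting empty leaves. Put

$$\epsilon_*=\begin{cases}m^{-1/2}&\text{if }J\ge3,\\ 1/(2m)&\text{if }J=2.\end{cases}$$

The following remark is a quantitative form of Jiang's observation.

*Remark 2.1.* If some feature takes $m$ distinct values on the sample, then for every $r\ne0$ some tree has edge at least $\epsilon_*$.

**Proof:** Order the sample by that feature, and choose $i$ with $|r(x_i)|\ge\|r\|$. If $J\ge3$, some box contains $x_i$ and no other sample point. Its indicator, suitably signed, has edge $|r(x_i)|/(\sqrt m\|r\|)$. If $J=2$, write $r(x_i)$ as the difference of two partial sums. One of them has magnitude at least $\|r\|/2$, and the corresponding indicator has norm at most one. □

## 3. Methodology and algorithms

The algorithm is shown in Figure 1. If it halts, we keep $F_t$ constant from then on.

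> **Input:** a sample, a base regressor, and a learning rate $\nu\in(0,1]$.
>
> Set $F_0=0$. For $t=0,1,2,\dots$, while $r_t=y-F_t$ is nonzero on the sample:
>
> 1. Call the base regressor on the labels $r_t$, obtaining $f_t$ with edge $\epsilon_t$.
> 2. Set $\alpha_t=\nu\langle r_t,f_t\rangle/\|f_t\|^2$ and $F_{t+1}=F_t+\alpha_tf_t$.

*Figure 1.* Least squares boosting.

**Definition 3.1.** Let $0<\kappa\le1$. A base regressor is *$\kappa$-good* if it always returns a tree whose edge is at least $\kappa$ times the largest edge of any tree. It is *exact* if $\kappa=1$.

Ties may be broken in any way, and thresholds may lie anywhere between sample values. The usual least squares stump is exact, as is exhaustive search over trees with $J$ leaves. We write

$$\gamma=\kappa\left(1-\frac\nu2\right),\qquad \theta=\frac{\gamma}{1+\gamma}.$$

For an exact base regressor, $\theta=(2-\nu)/(4-\nu)$.

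Unless stated otherwise we make the following **standing assumptions**.

- The instances are IID from $\mathcal P$, and some feature has a distribution without atoms.
- The labels satisfy $\mathbf E\|y-g\|^2\le\sigma^2$. The noise need not be independent or centered.
- The base regressor is $\kappa$-good.

The condition on atoms can always be met by appending an independent uniform feature.

Our analysis measures time by the *path length*

$$\ell_t=\sum_{s<t}\alpha_s\|f_s\|.$$

While the residual is large, the approximability of the target forces a large edge, so little length is needed to reduce it. Once the residual is small, Remark 2.1 limits all the remaining length to about $\rho_t/\epsilon_*$. Finally, one unit of path length costs only about $\epsilon_*$ in generalization error. These two factors of $\epsilon_*$ cancel, both for stumps and for larger trees.

A *combination* is a finite sum $h=\sum_Bc_B\mathbf 1_B$ over boxes, with its representation fixed. Put

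$$V_{\mathcal P}(h)=\sum_B|c_B|\sqrt{\mathcal P(B)},\qquad V_m(h)=\sum_B|c_B|\sqrt{\mathcal P_m(B)}.$$

**Definition 3.2.** The target $g$ is *$(A,q)$-approximable* if for every $u\in(0,1]$ there is a combination $h$ with

$$\|g-h\|_{\mathcal P}+uV_{\mathcal P}(h)\le Au^q .$$

These are the interpolation classes used by Barron et al. (2008). A target that is itself a combination, as in Remark 2.2 of Duffy and Helmbold (2002), is $(V_{\mathcal P}(g),q)$-approximable for every $q\le1$.

### 3.1. Trees with at least three leaves

Call $\phi$ an *$(H,\beta)$-Hölder function* if $|\phi|\le H$ and $|\phi(x)-\phi(x')|\le H\|x-x'\|_\infty^\beta$, where $0<\beta\le1$. Theorem 4.3 has the following consequence.

**Corollary 3.3.** *Let $\mathcal P$ be supported on $[0,1]^d$, let $k\le d$, and let $J\ge2k+1$. Suppose that $g$ is a finite sum of $(H_l,\beta)$-Hölder functions, each depending on at most $k$ features, with $\sum_lH_l\le H$ and $2\beta/k<\theta$. Then $F_t$ converges uniformly to an interpolant $F_\infty$ of the sample, and*

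$$\mathbf E\,\mathcal P|F_\infty-g|\le CJ^{3/2}\ln(2dm)\left(\frac\sigma\gamma+\frac{H\,m^{-\beta/k}}{(\theta-2\beta/k)^2}\right).$$

*When $\mathcal P$ is uniform and $\sigma=0$, every learner has expected absolute error at least $c_kHm^{-\beta/k}$ on some such target, where $c_k>0$ depends only on $k$.*

The algorithm is not told $\beta$, $H$, $\sigma$ or the relevant features. For Lipschitz targets and an exact base regressor, the condition $2\beta/k<\theta$ holds for all $\nu$ when $k\ge7$, and for $\nu<2/3$ when $k\ge5$. When the condition fails, one may apply the corollary with a smaller $\beta$.

### 3.2. Stumps

For stumps we use the criterion of approximate interpolation, the probability that the prediction is off by more than a tolerance $\eta$. Theorem 4.5 has the following consequence.

**Corollary 3.4.** *Let $J=2$, and let $g(x)=\sum_jg_j(x^j)$ with each $g_j$ square integrable. Then $F_t$ converges uniformly to an interpolant $F_\infty$, and for every $\eta>0$,*

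$$\limsup_{m\to\infty}\ \mathbf E\,\mathcal P\{|F_\infty-g|>\eta\}\le Cd\sqrt{\frac{\sigma}{\gamma\eta}} .$$

*In particular, $F_\infty$ converges to $g$ in probability when the data are noise free.*

No smoothness is required here. Together with the lower bound of Theorem 4.6, this shows that boosted stumps overfit in a tempered way, in the sense of this criterion, in every fixed dimension.

## 4. Proofs of main results

We first bound the path length, then convert that bound into generalization bounds, and finally give the counterexample.

### 4.1. The length of the path

Iteration $t$ has length $\ell_{t+1}-\ell_t=\nu\epsilon_t\rho_t$, and

$$\rho_{t+1}^2=\bigl(1-\nu(2-\nu)\epsilon_t^2\bigr)\rho_t^2 .$$

Since $\rho_t-\rho_{t+1}\ge(\rho_t^2-\rho_{t+1}^2)/(2\rho_t)$, it follows that

$$\rho_t-\rho_{t+1}\ge(1-\nu/2)\,\epsilon_t\,(\ell_{t+1}-\ell_t).\tag{1}$$

By Remark 2.1, almost surely $\epsilon_t\ge\kappa\epsilon_*$ for all $t$. Hence $\rho_t$ decays geometrically and $\ell_\infty$ is finite. Every leaf contains a sample point, so $\sup_x|f_t(x)|\le\sqrt m\|f_t\|$. Therefore $F_t$ converges uniformly to an interpolant $F_\infty$. We set $\rho_\infty=0$.

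**Theorem 4.1.** *Fix a sample on which some feature takes distinct values. Let $0<q<\theta$ and $a,b\ge0$. Suppose that for every $u\in[\epsilon_*,1]$ some combination $h$ satisfies*

$$\|y-h\|+uV_m(h)\le b+au^q.$$

*Then*

$$\epsilon_*\ell_\infty\le\frac b\gamma+\frac{2a\,\epsilon_*^{\,q}}{\theta-q}.$$

**Proof:** By continuity we may assume that $a>0$. Let $e_t\in[\epsilon_*,1]$ be the largest edge of a tree on $r_t$. Then $|\langle r_t,f\rangle|\le e_t\rho_t\|f\|$ whenever $f$ is a tree or the indicator of a box. For every combination $h$,

$$\rho_t^2=\langle r_t,y-h\rangle+\langle r_t,h\rangle-\langle r_t,F_t\rangle\le\rho_t\bigl(\|y-h\|+e_tV_m(h)+e_t\ell_t\bigr).$$

The hypothesis with $u=e_t$ now gives

$$\rho_t-b\le ae_t^q+e_t\ell_t.\tag{2}$$

Define $\rho(\ell)$ on $[0,\ell_\infty)$ by interpolating linearly between the points $(\ell_t,\rho_t)$. By (1), its slope on $(\ell_t,\ell_{t+1})$ is at most $-\gamma e_t$.

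Put $s=q/(1-q)$. Then $(s+1)q=s$, and $\gamma-s\ge\theta-q>0$. Define $K$ by $K^{1-q}=a\gamma/(\gamma-s)$, so that $aK^q+sK/\gamma=K$. We claim that

$$\psi(\ell):=\rho(\ell)-b-K\ell^{-s}\le0\qquad\text{for }0<\ell<\ell_\infty.\tag{3}$$

Suppose that $\psi(\ell)>0$ at some $\ell\in(\ell_t,\ell_{t+1})$. Since $\rho(\ell)\le\rho_t$ and $\ell_t\le\ell$, inequality (2) gives

$$K\ell^{-s}<ae_t^q+e_t\ell .$$

If $e_t\le(s/\gamma)K\ell^{-s-1}$, the right side would be at most $(aK^q+sK/\gamma)\ell^{-s}=K\ell^{-s}$. Hence $\gamma e_t>sK\ell^{-s-1}$, and so $\psi'(\ell)<0$. Thus $\psi$ is continuous, is negative near zero, and decreases wherever it is positive. This proves (3).

Let $L=(K/\epsilon_*)^{1-q}$, so that $\epsilon_*L=KL^{-s}=K^{1-q}\epsilon_*^q$. The slope of $\rho$ never exceeds $-\gamma\epsilon_*$. If $\ell_\infty>L$, it follows that

$$\gamma\epsilon_*(\ell_\infty-L)\le\rho(L)\le b+KL^{-s}.$$

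Whether or not $\ell_\infty>L$, we obtain

$$\epsilon_*\ell_\infty\le\frac{b+2K^{1-q}\epsilon_*^q}{\gamma}=\frac b\gamma+\frac{2a\epsilon_*^q}{\gamma-s}.\qquad\square$$

For an $(A,q)$-approximable target with $0<q<\theta$, define

$$\Delta=\frac\sigma\gamma+\frac{A\,\epsilon_*^{\,q}}{(\theta-q)^2}.\tag{4}$$

**Theorem 4.2.** *If $g$ is $(A,q)$-approximable with $0<q<\theta$, then $\epsilon_*(\mathbf E\,\ell_\infty^2)^{1/2}\le32\Delta$.*

**Proof:** For each $i\ge0$ with $u_i=2^i\epsilon_*\le1$, let $h_i$ be the combination given by Definition 3.2 for $u=u_i$. Put

$$Z_i=\|g-h_i\|+u_iV_m(h_i).$$

The combinations $h_i$ do not depend on the sample, so Minkowski's inequality gives $(\mathbf EZ_i^2)^{1/2}\le Au_i^q$.

Let $q'=(q+\theta)/2$ and $a=2\sum_iZ_iu_i^{-q'}$. Given $u\in[\epsilon_*,1]$, choose $i$ with $u_i\le u<2u_i$. Then

$$\|y-h_i\|+uV_m(h_i)\le\|y-g\|+2Z_i\le\|y-g\|+au^{q'} .$$

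Theorem 4.1 with exponent $q'$ gives

$$\epsilon_*\ell_\infty\le\frac{\|y-g\|}\gamma+\frac{4a\epsilon_*^{q'}}{\theta-q}.$$

Summing a geometric series,

$$(\mathbf Ea^2)^{1/2}\le\frac{2A\epsilon_*^{q-q'}}{1-2^{q-q'}}\le\frac{8A\epsilon_*^{q-q'}}{\theta-q}.$$

Another application of Minkowski's inequality completes the proof. □

### 4.2. Performance with three or more leaves

In the theorems below, $T\in\{0,1,\dots,\infty\}$ is any iteration count, possibly dependent on the data. The bounds therefore control the whole trajectory as well as its limit.

**Theorem 4.3.** *Let $J\ge3$, and let $g$ be $(A,q)$-approximable with $0<q<\theta$. Then*

$$\mathbf E\,\mathcal P|F_T-g|\le\mathbf E\rho_T+CJ^{3/2}\ln(2dm)\left(\frac\sigma\gamma+\frac{A\,m^{-q/2}}{(\theta-q)^2}\right).$$

**Proof:** For a combination $G$ put $V_m^+(G)=\sum_B|c_B|\sqrt{\mathcal P_m(B)+1/m}$. Lemma A.1 provides a random variable $W$ such that

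$$\mathcal P|G|\le\mathcal P_m|G|+WV_m^+(G)\ \text{ for all }G,\qquad(\mathbf EW^2)^{1/2}\le CJ\ln(2dm)\,\epsilon_*.\tag{5}$$

Represent each tree by its leaves. They are disjoint and each has empirical mass at least $1/m$, so the Cauchy–Schwarz inequality gives $V_m^+(f_t)\le\sqrt{2J}\|f_t\|$. Hence $V_m^+(F_t)\le\sqrt{2J}\,\ell_\infty$.

Take the combination $h_0$ given by Definition 3.2 for $u=\epsilon_*=m^{-1/2}$. Delete its terms with $\mathcal P(B)<1/m$, and call the result $h$. The deleted boxes satisfy $\mathcal P(B)\le\epsilon_*\sqrt{\mathcal P(B)}$, so

$$\mathbf E\,\mathcal P_m|g-h|=\mathcal P|g-h|\le\|g-h_0\|_{\mathcal P}+\epsilon_*V_{\mathcal P}(h_0)\le A\epsilon_*^q .$$

The remaining boxes satisfy $\mathbf E(\mathcal P_m(B)+1/m)\le2\mathcal P(B)$, so

$$\bigl(\mathbf EV_m^+(h)^2\bigr)^{1/2}\le\sqrt2\,A\epsilon_*^{q-1}.$$

Applying (5) to $G=F_t-h$ gives, for every finite $t$,

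$$\mathcal P|F_t-g|\le\rho_t+\|y-g\|+\mathcal P_m|g-h|+\mathcal P|g-h|+W\bigl(\sqrt{2J}\,\ell_\infty+V_m^+(h)\bigr).$$

By uniform convergence this also holds for $t=\infty$. Set $t=T$ and take expectations. The last term is bounded using the Cauchy–Schwarz inequality, (5) and Theorem 4.2. □

**Proof of Corollary 3.3:** Consider one summand $\phi$, with constant $H_l$, as a function of $k$ features. Let $\phi_i$ be constant on each dyadic cube of side $2^{-i}$ in those features and equal to $\phi$ at its center. These cubes are boxes because $J\ge2k+1$.

We have $|\phi-\phi_n|\le H_l2^{-n\beta}$. Also, $\phi_i-\phi_{i-1}$ is a combination of $2^{ik}$ disjoint boxes with coefficients of magnitude at most $H_l2^{-i\beta}$. Since $k/2-\beta\ge1/4$, the Cauchy–Schwarz inequality gives

$$V_{\mathcal P}(\phi_n)\le H_l\sum_{i=0}^n2^{i(k/2-\beta)}\le7H_l2^{n(k/2-\beta)} .$$

For the largest $n$ with $2^{nk/2}\le1/u$,

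$$\|\phi-\phi_n\|_{\mathcal P}+uV_{\mathcal P}(\phi_n)\le8H_l2^{-n\beta}\le16H_lu^{2\beta/k}.$$

So $g$ is $(16H,2\beta/k)$-approximable, and Theorem 4.3 gives the upper bound.

The lower bound is standard (see Kohler & Krzyżak, 2013). Divide $[0,1]^k$ into $\lceil(2m)^{1/k}\rceil^k$ equal cubes. On each cube let $g$ be $\pm H/2$ times the $\beta$th power of the distance to the boundary of that cube, with independent random signs. Every such $g$ is $(H,\beta)$-Hölder. At least half of the cubes contain no sample point, and their signs are independent of the data. Every learner therefore has average error at least $\frac12\mathcal P|g|\ge c_kHm^{-\beta/k}$. □

Taking $k=1$ and $\beta=q/2$ shows that the exponent in Theorem 4.3 is optimal for every $q<\theta$.

Part of the analysis survives when the base regressor is not $\kappa$-good. Any tree growing heuristic, such as CART, can be given edge $m^{-1/2}$ by comparing its output with the tree that isolates the largest residual and keeping the better one. For such a base regressor, all iterations after time $t$ together change the predictions by at most a logarithmic multiple of the sample error at time $t$.

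**Theorem 4.4.** *Let $J\ge3$ and $0<\delta<1$. With probability at least $1-\delta$ over the instances, the following holds for all labels and every base regressor that returns trees with edge at least $m^{-1/2}$. For all $t<t'\le\infty$,*

$$\mathcal P|F_{t'}-F_t|\le C\sqrt J\,\bigl(J\ln(2dm)+\ln(1/\delta)\bigr)\,\rho_t .$$

**Proof:** By (1), $\ell_{t'}-\ell_t\le2\sqrt m\,\rho_t$. Hence $V_m^+(F_{t'}-F_t)\le2\sqrt{2Jm}\,\rho_t$ for finite $t'$. Also $\mathcal P_m|F_{t'}-F_t|\le2\rho_t$. Apply Lemma A.1, and pass to the limit for $t'=\infty$. □

### 4.3. Performance with stumps

For stumps, Theorem 4.2 allows a path length of order $m\Delta$, which is too long for (5) to be useful. Lemma A.2 supplies the missing factor of $\sqrt m$.

**Theorem 4.5.** *Let $J=2$, and let $g$ be $(A,q)$-approximable with $0<q<\theta$. Let $\Delta$ be given by (4) with $\epsilon_*=1/(2m)$. For every $\eta>0$,*

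$$\mathbf E\,\mathcal P\{|F_T-g|>\eta\}\le Cd\left(\sqrt{\frac{\mathbf E\rho_T+\Delta}{\eta}}+\frac{\ln(2dm)}m\right).$$

**Proof:** Take $h_0$ and $Z_0$ from the proof of Theorem 4.2, and let $G=F_t-h_0$. Then $V_m(G)\le\sqrt2\,\ell_\infty+V_m(h_0)$. Consequently

$$\mathcal P_m|G|+\frac{V_m(G)}m\le\rho_t+Y,\qquad\text{where }Y=\|y-g\|+2Z_0+3\epsilon_*\ell_\infty .$$

Theorem 4.2 gives $\mathbf EY\le C\Delta$. By Lemma A.2, with probability at least $1-1/m$ we have, for all finite $t$,

$$\mathcal P\{|F_t-h_0|>\eta/2\}\le Cd\left(\sqrt{\frac{\rho_t+Y}\eta}+\frac{\ln(2dm)}m\right).$$

Fatou's lemma extends this to $t=\infty$. By Markov's inequality,

$$\mathcal P\{|g-h_0|>\eta/2\}\le\min(1,2\Delta/\eta)\le\sqrt{2\Delta/\eta}.$$

Add the two bounds, set $t=T$, and apply Jensen's inequality. □

**Proof of Corollary 3.4:** Step functions are dense in each marginal $L_2$ space. So for any $\zeta>0$ there is a combination $h$ with $\|g-h\|_{\mathcal P}\le\zeta$. Apply Theorem 4.5 with target $h$, noise level $\sigma+\zeta$, $A=V_{\mathcal P}(h)$, $q=\theta/2$ and tolerance $\eta/2$. The upper limit in the corollary is then at most

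$$\frac{4\zeta^2}{\eta^2}+Cd\sqrt{\frac{\sigma+\zeta}{\gamma\eta}}.$$

Let $\zeta\to0$. □

When $d=1$ and the thresholds are midpoints, $F_\infty$ is the nearest neighbor rule, so the noise term is necessary. It remains necessary in every fixed dimension.

**Theorem 4.6.** *Let $J=2$, with thresholds placed midway between consecutive sample values. Let $\mathcal P$ be uniform on $[0,1]^d$, let $g=0$, and let the labels be independent and uniform on $\{-\sigma,\sigma\}$, where $\sigma>0$. For all large $m$, with probability at least $1/2$,*

$$\mathcal P\left\{|F_\infty|>\frac\sigma{2d}\right\}\ge\frac1{1024\,d^2}.$$

**Proof:** The midpoints divide each axis into $m$ cells, one for each sample point. We can write $F_\infty(x)=\sum_j\phi_j(x^j)$, where $\phi_j$ is constant on the cells of axis $j$.

Call a cell *short* if its length is below $c/m$, where $c=1/(128d)$. A point's cell can be short only if another sample value lies within $2c/m$ of its value, which has probability at most $4c$. By Markov's inequality, with probability at least $3/4$ at most $m/8$ points have a short cell on some axis. For large $m$, with probability at least $3/4$ each label occurs more than $m/3$ times. Assume that both events hold.

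Let $\eta=\sigma/(2d)$, and suppose that $\mathcal P\{|F_\infty|>\eta\}<c/(8d)$. By conditioning on the other features, we find for each $j$ a constant $a_j$ such that $\{|\phi_j-a_j|>\eta\}$ has length less than $c/(8d)$. This set contains fewer than $m/(8d)$ cells that are not short.

Hence at least $3m/4$ sample points satisfy $|y_i-\sum_ja_j|\le\sigma/2$. These points all have the same label, which is a contradiction. □

### 4.4. Overfitting without noise

The generalization theorems of Duffy and Helmbold (2002) apply to all base classes of finite pseudo-dimension. No result of that generality can hold for boosting without stopping. In this subsection the base functions are not trees, and the standing assumptions are dropped.

**Theorem 4.7.** *There are a distribution $\mathcal P$, a class $\mathcal F$ of $[-1,1]$-valued functions with finite pseudo-dimension, a target $g$ that is the average of two members of $\mathcal F$, and a randomized base regressor that always returns a member of $\mathcal F$ with the largest edge, such that the following holds. For every $\nu\in(0,1]$ and IID noise free samples, with probability tending to one as $m\to\infty$, every $f\in\mathcal F$ has $\|f\|\ge1/2$, and*

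$$\mathcal P\bigl\{|F_t-g|\ge\exp(m^{1/3}/5)\bigr\}\ge\tfrac13\qquad\text{for all sufficiently large }t.$$

The lower bound on $\|f\|$ shows that the failure does not come from base functions that nearly vanish on the sample. The construction makes boosting imitate Gaussian elimination on a version of Wilkinson's (1961) matrix with exponential pivot growth.

**Proof:** *The construction.* The domain is $\{0,1,2,\dots\}\cup[-2,-1]$. The point $0$ has mass $1/3$, the point $j\ge1$ has mass $p_j=1/(3j(j+1))$, and the interval carries uniform mass $1/3$. Let

$$b_1=10^{-2},\qquad b_{j+1}=10^{-4}\,3^{-j}\,(p_{j+1}/2)\,b_j .$$

Define $g(i)=b_i$ for $i\ge1$. For $j\ge1$ define $u_j(j)=2b_j$, and $u_j(i)=-b_i$ for integers $i>j$. These functions vanish elsewhere. Let $\mathcal H=\{\pm g,\pm u_1,\pm u_2,\dots\}$ and

$$\mathcal F=\bigl\{\pm\mathbf 1_{\{0\}}+h+\mathbf 1_I\ :\ h\in\mathcal H,\ I\subseteq[-2,-1]\text{ an open interval, possibly empty}\bigr\}.$$

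The target is the average of $\mathbf 1_{\{0\}}+g$ and $-\mathbf 1_{\{0\}}+g$. For fixed $i$, the value $u_j(i)$ depends only on whether $j<i$, $j=i$ or $j>i$. So $\mathcal F$ produces $O(n^3)$ sign patterns on any $n$ instance–threshold pairs, and its pseudo-dimension is finite.

While the residual vanishes at the sample points in $[-2,-1]$, including such a point in $I$ increases the norm and leaves the inner product unchanged. The largest edge is therefore attained with any $I$ that avoids the sample. Our base regressor picks a best sign and a best $h$ by a fixed rule. It picks $I$ uniformly among the at most $m+1$ gaps into which the sample cuts $[-2,-1]$. The residual at the sample points in the interval then stays zero, and the coefficients $\alpha_t\ge0$ do not depend on which gaps are chosen.

Let $w_i=\mathcal P_m(\{i\})$ and $k=\lfloor m^{1/3}\rfloor$. By Chernoff's bound, with probability tending to one,

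$$w_0\ge1/4\qquad\text{and}\qquad w_i\ge p_i/2\ \text{ for }1\le i\le k+1.$$

Assume this event. We regard $r=g-F$ as a function on the whole domain and suppress the index $t$.

*A single iteration.* Put $c=\max_{h\in\mathcal H}\langle r,h\rangle$ and $a=w_0|r(0)|$. We claim that $a\le2c$ at all times, and that the chosen $h$ and $\alpha$ satisfy

$$\langle r,h\rangle\ge0.99c,\qquad0.99\nu c\le\alpha\le12\nu c.\tag{6}$$

Initially $a=0$. Suppose that $a\le2c$. The chosen $h$ maximizes $(a+\langle r,h\rangle)/\sqrt{w_0+\|h\|^2}$, and every member of $\mathcal H$ has $\|h\|^2\le4b_1^2$. Hence

$$a+\langle r,h\rangle\ge(1-8b_1^2)(a+c),\qquad\alpha=\frac{\nu(a+\langle r,h\rangle)}{w_0+\|h\|^2},$$

and (6) follows.

The step changes $c$ by at most $4b_1^2\alpha\le0.005\nu c$. With $\nu'=\nu w_0/(w_0+\|h\|^2)\in[0.99\nu,\nu]$, the new value of $a$ is

$$\bigl|(1-\nu')a-\nu'\langle r,h\rangle\bigr|\le\max\{2(1-0.99\nu),1\}\,c\le2(1-0.005\nu)c .$$

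This proves the claim.

*Stages.* For $i,j\ge1$ define

$$z_i=\frac{r(i)}{b_i},\qquad E_j=\sum_{i=1}^jw_ir(i)^2,\qquad Q_j=\frac{\sqrt{E_j}}{b_j\sqrt{w_j}}\quad(j\le k+1).$$

Stage 1 starts at time zero. Stage $j$ ends, and stage $j+1$ starts, at the first time during stage $j$ at which $E_j\le10^{-4}w_{j+1}b_{j+1}^2$. We show by induction that each stage $j\le k$ is finite and that at its start

$$(5/4)^{j-1}\le z_i\le3^{j-1}\ \text{ for all }i\ge j,\qquad Q_j\le z_j+0.01.\tag{7}$$

This holds for $j=1$. Assume it for $j$, and let $z\ge1$ be the value of $z_j$ at the start of the stage.

Consider an iteration of stage $j$ at which $|z_i|\le3^j$ for all $i>j$. Put

$$v_i=w_ib_ir(i),\qquad R=\sum_{i>j}|v_i|,\qquad M=w_jb_j^2Q_j .$$

Since the stage has not ended, $M\ge0.01\,b_jb_{j+1}p_{j+1}/2$. Therefore $R\le3^jb_{j+1}^2\le M/100$.

Now $\langle r,u_i\rangle=2v_i-\sum_{l>i}v_l$ has magnitude at most $c$. This gives $|v_j|\le(c+R)/2$. By backward induction on $i$, it also gives $\sum_{i<j}|v_i|\le(3/2)^j(c+R)$. Since $M^2=w_jb_j^2\sum_{i\le j}v_i^2/(w_ib_i^2)$,

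$$M\le|v_j|+\frac{b_j}{b_{j-1}}\sqrt{\frac2{p_j}}\sum_{i<j}|v_i|\le0.51(c+R),$$

where the middle sum is absent for $j=1$. Thus $c\ge1.95M$.

The points $i>j$ contribute at most $2R$ to $\langle r,h\rangle$. By (6), the iteration lowers $E_j$ by at least

$$2\alpha(0.99c-2R)-4b_1^2\alpha^2\ge2\alpha\cdot1.87M .$$

It therefore lowers $Q_j$ by at least $1.87\alpha$.

Consequently the coefficients used so far in the stage sum to at most $1.01z/1.87\le0.541z$. A step changes each $z_i$ by at most $2\alpha$, so the condition $|z_i|\le3^j$ persists throughout the stage. The stage is finite because (6) and the lower bound on $M$ keep $\alpha$ away from zero.

Let $S$ be the sum of the coefficients in the stage with $h=u_j$, and let $S'$ be the sum of the others. At the end of the stage $|z_j|\le Q_j\le0.01$. A step with $h=u_j$ lowers $z_j$ by $2\alpha$, and any other step lowers it by at most $\alpha$. Hence

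$$2S+S'\ge0.99z,\qquad S+S'\le0.541z .$$

It follows that $S\ge0.449z$ and $S'\le0.092z$. Each $z_i$ with $i>j$ has therefore increased by at least $S-2S'\ge z/4$. The rule for ending the stage gives $Q_{j+1}\le z_{j+1}+0.01$. This proves (7) for $j+1$.

*The error.* By the end of stage $k$, the coefficients sum to at least $0.44(5/4)^{k-1}$. Condition on the sample. At that time, the value of $F$ on any one gap is a sum of independent terms in $[0,1]$ with mean

$$\mu\ge\frac{0.44\,(5/4)^{k-1}}{m+1}.$$

By Chebyshev's inequality and a union bound, $F\ge\mu/2$ on every gap except with probability at most $4(m+1)/\mu$, which tends to zero. Later iterations only increase these values. Finally, $g=0$ on the gaps, and $\mu/2\ge\exp(m^{1/3}/5)$ for large $m$. □

## 5. Conclusions

With a continuous feature and a nearly best tree at each iteration, least squares boosting can be run to interpolation. The edge that trees retain on arbitrary labels is small, but it matches the rate at which path length turns into generalization error. Below the smoothness threshold $\theta$, this gives the optimal noise free rate up to a logarithm. The same algorithm can overfit noise free data over another class of finite pseudo-dimension, so the conclusion does depend on the base class.

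The results have three limitations.

- We bound absolute error and the probability of a large error. Squared error follows only after clipping. If $|g|\le B$, the prediction clipped to $[-B,B]$ has squared error at most $2B$ times our bound on the absolute error.
- Greedily grown trees with more than two leaves need not be $\kappa$-good. For them we have only Theorem 4.4, and only with the comparison step described there.
- We do not know whether the threshold $\theta$, or the logarithm in Theorem 4.3, is necessary for trees.

## Appendix A: Technical Lemmas

We use three standard facts. Suprema may be restricted to rational thresholds and coefficients, so there are no measurability problems.

**(F1)** Suppose that a class of sets has at most $S$ traces on any $2m$ points. With probability at least $1-\delta$, all of its members satisfy

$$\mathcal P(B)\le2\mathcal P_m(B)+\frac{4\ln(4S/\delta)}m.$$

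The same statement holds with $\mathcal P$ and $\mathcal P_m$ exchanged. This follows from the relative deviation bounds of Vapnik and Chervonenkis (Boucheron, Bousquet, & Lugosi, 2005, Section 5).

**(F2)** Let $\xi_i$ be independent random signs. Symmetrization and contraction give

$$\mathbf E\sup_G\bigl(\mathcal P|G|-\mathcal P_m|G|\bigr)\le2\,\mathbf E\sup_G\langle\xi,G\rangle.$$

For $S$ fixed functions $\varphi$ with $\|\varphi\|\le R$, we have $\mathbf E_\xi\max_\varphi|\langle\xi,\varphi\rangle|\le R\sqrt{2\ln(2S)/m}$ (Boucheron, Bousquet, & Lugosi, 2005, Section 3).

**(F3)** Let $Z=\sup_\varphi(\mathcal P\varphi-\mathcal P_m\varphi)$, over functions with values in $[0,b]$ and variance at most one. With probability at least $1-e^{-x}$,

$$Z\le2\mathbf EZ+\sqrt{2x/m}+2bx/m$$

(Bousquet, 2002).

Boxes have at most $(6dm)^{J-1}$ traces on $2m$ points.

**Lemma A.1.** *Let $\Lambda=J\ln(6dm)$. Let $W\ge0$ be the least number such that every combination $G$ satisfies $\mathcal P|G|\le\mathcal P_m|G|+WV_m^+(G)$. For every $x\ge0$, with probability at least $1-2e^{-x}$,*

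$$W\le\frac{C(\Lambda+x)}{\sqrt m}.$$

*Consequently $(\mathbf EW^2)^{1/2}\le C\Lambda/\sqrt m$.*

**Proof:** Put $a=(\Lambda+x)/m$ and $\varphi_B=\mathbf 1_B/\sqrt{\mathcal P(B)+a}$. Let $\mathcal K$ be the convex hull of the functions $\pm\varphi_B$, and let

$$Z=\sup_{G\in\mathcal K}\bigl(\mathcal P|G|-\mathcal P_m|G|\bigr),\qquad R=\sup_B\|\varphi_B\| .$$

By (F1), for every $z\ge0$ we have $R^2\le4+4z$ with probability at least $1-e^{-z}$. Hence $\mathbf ER^2\le8$.

Boxes with the same trace on the sample give proportional vectors. So (F2) applies with one vector for each trace, and yields $\mathbf EZ\le C\sqrt{\Lambda/m}$. Every $G\in\mathcal K$ has $\|G\|_{\mathcal P}\le1$ and $|G|\le a^{-1/2}$. By (F3), $Z\le C\sqrt a$ with probability at least $1-e^{-x}$.

By (F1), with probability at least $1-e^{-x}$ every box satisfies

$$\mathcal P(B)+a\le2\mathcal P_m(B)+5a\le5(\Lambda+x)\bigl(\mathcal P_m(B)+1/m\bigr).$$

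On both events, homogeneity gives

$$\mathcal P|G|-\mathcal P_m|G|\le C\sqrt a\sum_B|c_B|\sqrt{\mathcal P(B)+a}\le\frac{C(\Lambda+x)}{\sqrt m}\,V_m^+(G).$$

Integrating the tail bound gives the bound on the second moment. □

**Lemma A.2.** *Let $J=2$. With probability at least $1-1/m$, the following holds for all combinations $G$ and all $\eta,z>0$. If $\mathcal P_m|G|+V_m(G)/m\le\eta z$, then*

$$\mathcal P\{|G|>\eta\}\le Cd\left(\sqrt z+\frac{\ln(2dm)}m\right).$$

**Proof:** For $N\ge1$, let $\mathcal E_N$ consist of the sets $\{|\sum_l\pm\mathbf 1_{B_l}|>6\}$, where the sum has at most $N$ terms. There are at most $12dm$ signed traces of boxes on $2m$ points. So $\mathcal E_N$ has at most $\binom{12dm+N}{N}\le e^{\chi(N)}$ traces, where

$$\chi(N)=N\ln\bigl(e(1+12dm/N)\bigr).$$

Apply (F1) to the boxes with $\delta=1/(2m)$, and to each $\mathcal E_N$ with $\delta=2^{-N-1}/m$. With probability at least $1-1/m$, for all boxes $B$, all $N$ and all $E\in\mathcal E_N$,

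$$\mathcal P(B)\le2\mathcal P_m(B)+\frac{C\ln(2dm)}m,\qquad\mathcal P(E)\le2\mathcal P_m(E)+\frac{C(\chi(N)+\ln(2m))}m.\tag{8}$$

Assume (8). We may also assume that $z\le1$.

The boxes form $2d$ chains under inclusion, one for each feature and direction, with the whole space assigned to one of them. Let $U$ be the union of the boxes in $G$ with $\mathcal P_m(B)<\sqrt z$. It is the union of at most $2d$ of them, so

$$\mathcal P_m(U)\le2d\sqrt z,\qquad\mathcal P(U)\le Cd\left(\sqrt z+\frac{\ln(2dm)}m\right).$$

Delete these terms from $G$ to obtain $G'$. Then $G'=G$ outside $U$, and the absolute coefficients of $G'$ sum to at most $V_m(G)z^{-1/4}\le\eta mz^{3/4}$.

Group the terms of $G'$ by chain and by the sign of the coefficient. This writes $G'$ as a sum of $2d$ nonnegative functions minus a sum of $2d$ others. Let $u=\eta/(8d)$, and replace each of these functions $\phi$ by

$$u\lfloor\phi/u\rfloor=u\sum_{i\ge1}\mathbf 1\{\phi\ge iu\}.$$

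Each nonempty set $\{\phi\ge iu\}$ is a box in the chain of $\phi$. The resulting function $G''$ is therefore $u$ times a signed sum of at most $N=\lceil8dmz^{3/4}\rceil$ indicators of boxes, and $|G''-G'|\le2du=\eta/4$.

The set $E=\{|G''|>6u\}$ belongs to $\mathcal E_N$ and satisfies

$$\{|G'|>\eta\}\subseteq E\subseteq\{|G'|>\eta/2\}.$$

By Markov's inequality, $\mathcal P_m(E)\le\mathcal P_m(U)+2z$. The function $\chi$ is increasing and subadditive on the positive reals, so

$$\chi(N)\le\chi(8dmz^{3/4})+\chi(1)\le Cdm\sqrt z+C\ln(2dm).$$

Finally $\mathcal P\{|G|>\eta\}\le\mathcal P(U)+\mathcal P(E)$, and (8) completes the proof. □
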